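# Adaptive Task Routing Is Worth a Factor of Four

Claude

*Autonomous unpublished manuscript*

## Abstract

A crowdsourcing system can save labor by matching workers to questions and by reacting to their votes. We determine how much the second ability is worth for binary questions with uniform priors and known worker accuracies. For every crowd and every adaptive router, some offline assignment is as accurate on every question and uses at most four times the expected labor. The constant four is optimal. The assignment needs only plain majority votes, and if the router treats the two answers alike, those votes reproduce its entire transcript exactly in distribution. Under hard limits on each worker's time, a polynomial-time offline algorithm with five copies of the crowd matches the optimal adaptive router. For biased or abstaining workers with likelihood ratios at most $\Lambda$, the factor for information gain is $\Theta(1+\log\Lambda)$. Finally, greedy parallel routing obtains half the information of the optimal adaptive router, and this is tight.

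## Introduction

Crowdsourcing platforms get reliable answers from unreliable people by asking several of them, so the routing of questions determines how much labor a given accuracy costs. A router can economize in two ways. It can *match*, sending hard questions to experts and easy ones to novices. It can also *adapt*, dropping a question when its votes agree and spending the labor where they conflict. Matching can be planned in advance. Adapting requires a real-time system, and adapting optimally means solving a partially observable decision process with exponentially many states.

Bragg, Kolobov, Mausam, and Weld (2014) studied both for workers of known skill who answer in parallel. They proved that a greedy offline assignment obtains half the information of the best offline assignment, and they measured in simulation the further labor saved by its adaptive version, $\text{JUGGLER}_{\text{AD}}$. Two questions remained. How large can that saving be? And does the adaptive algorithm have any guarantee, given that information gain is not adaptive submodular? Existing comparisons of adaptive and offline designs typically assume interchangeable workers, let the error tend to zero, or give up a constant fraction of the objective. They do not cover a mixed crowd that must reach, say, 95% accuracy.

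In this paper we answer both questions. Our main result is that **adaptivity saves at most 75% of the labor, and can come arbitrarily close to saving that much** (Theorems 1 and 5). The upper bound has no additive term, holds at every accuracy level, and holds separately for each worker and question. It rests on the observation that a router needs to react only to agreement among votes, and agreement is independent of the true answers. The router can therefore be run in advance on invented data. Real workers then supply one bit per question, which a majority vote provides cheaply.

We next impose hard limits on each worker's time. A constant number of runs on invented data gives a feasible offline assignment that is as informative as the router (Theorem 2). A convex program matches the optimal router without ever computing it (Theorem 3). Finally, we show that $\text{JUGGLER}_{\text{AD}}$ keeps the ratio $1/2$ against the best adaptive router, even when workers come and go (Theorem 4).

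## Problem Definition

There are finite sets $\mathcal Q$ of questions and $\mathcal W$ of workers. The true answers $A_q\in\{\pm1\}$ are independent and uniform. The vote $X_{qw}$ of worker $w$ equals $A_q$ with a known probability $p_{qw}\in(1/2,1)$. Errors are independent of each other and of $A=(A_q)$. The matrix $(p_{qw})$ is arbitrary, so it covers the skill and difficulty model $p_{qw}=\frac12(1+(1-d_q)^{1/\gamma_w})$ of Bragg et al.

A *router* repeatedly chooses a new pair $(q,w)$ and sees the vote, until it decides to stop. It may randomize, and it gives worker $w$ at most $T_w\le|\mathcal Q|$ questions. Routers that work in parallel rounds are a special case. We write $x_{qw}$ for the probability that the router asks $(q,w)$. An *offline assignment*, possibly random, is chosen before any real vote is seen.

We measure extra labor in *copies*. A copy of $w$ is another worker with the same accuracies and independent errors. Extra time from the same people would not suffice. Suppose each question has two novices of its own with error rate $\epsilon$, and one nearly perfect expert serves all questions. Calling the expert on disagreements gives error about $\epsilon^2$ and uses her on about a $2\epsilon$ fraction of the questions. An offline assignment has error $\epsilon$ wherever it does not use her.

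Where stated, we allow *general responses*. Then $X_{qw}$ has arbitrary known laws $P^+_{qw}$ and $P^-_{qw}$ on a finite set, according to the value of $A_q$, and responses are independent given $A$. This covers bias, confidence reports, and abstention.

### Optimization Criteria

The *loss* on a question is either the error probability of the best guess or the expected posterior entropy. Minimizing the latter maximizes information gain. Logarithms are natural.

A vote has *strength* $u$ if it is correct with probability $(1+\tanh u)/2$. Let $u_{qw}$ be the strength of $X_{qw}$. The posterior is always a product over questions. The *belief* $U_q$ is half the posterior log-odds of $A_q$, so $U_q=\sum u_{qw}X_{qw}$ over the votes seen, and $A_q$ has posterior mean $\tanh U_q$. At belief $U$, a new vote $X$ of strength $u$ satisfies

$$P(X=s)=\frac{\cosh(U+us)}{2\cosh U\cosh u},\qquad s=\pm1. \tag{1}$$

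We use three even functions:

$$C(u)=\log\cosh u,\qquad K(u)=u\tanh u,\qquad I(u)=K(u)-C(u).$$

For a vote of strength $u$, these are the Bhattacharyya distance between its two possible laws, half their Kullback–Leibler divergence, and the vote's mutual information with the answer. At belief $U$, the error probability is $(1-\tanh|U|)/2$ and the entropy is $\log2-I(U)$. The information gain of a new vote is

$$\Delta_u(U)=\mathbb E\,I(U+uX)-I(U).$$

When $q$ is fixed, we write $C_w,K_w,I_w,\Delta_w$ for these quantities at $u=u_{qw}$.

**Lemma 1.**

(a) *$0\le I\le C$. Hence $K\le2C$, and $C(u)/u^2$ is nonincreasing for $u>0$ and at most $1/2$.*

(b) *$\mathbb E\,K(U+uX)=K(U)+K(u)$.*

(c) *$\Delta_u$ is a nonnegative concave function of the posterior probability. In particular, further votes cannot increase its expectation.*

(d) *$I(U)+\Delta_u(U)\ge I(u)$.*

*Proof.* For (a), when $u>0$ we have $C'=\tanh u\ge u\operatorname{sech}^2u=I'\ge0$ and $(C/u^2)'=(K-2C)/u^3$. For (b), $K(U)$ is the posterior mean of $A_qU$, and $\mathbb E[A_q\,uX]=K(u)$. Part (c) holds because mutual information is concave in the input distribution and the posterior is a martingale. In (d), the left side is the information carried by two votes of strengths $|U|$ and $u$. □

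### Neutral Routers

Let $F_q$ be the first vote on question $q$. The *pattern* of a transcript lists the pairs asked, in order, together with the products $F_qX_{qw}$. It records who agreed with whom. A transcript is determined by its pattern and its first votes, and $V_q=F_qU_q$ is a function of the pattern.

A router is *neutral* if its choices depend only on the pattern so far and on private randomness. Uncertainty sampling and $\text{JUGGLER}_{\text{AD}}$ are neutral.

**Lemma 2.**

(a) *The final pattern $Z$ of a neutral router is independent of $A$. Given $Z$ and $A$, the signs $F_qA_q$ of the questions asked are independent, with means $\tanh V_q$.*

(b) *For every router there is a neutral router with the same $x_{qw}$ and the same law of each $|U_q|$, and hence the same losses.*

*Proof.* (a) Given $A=a$, the transcript with pattern $z$ and first votes $f$ has probability

$$\phi(z)\prod_q e^{a_qf_qV_q(z)}.$$

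Here $\phi(z)$ collects the probability of the router's choices and the factors $1/(2\cosh u_{qw})$. Summing over $f$ gives $\phi(z)\prod_q2\cosh V_q(z)$, which does not depend on $a$. Dividing gives the conditional law.

(b) Draw independent uniform signs $\sigma_q$, and show the router $\sigma_qF_qX_{qw}$ in place of $X_{qw}$. The resulting router is neutral. The first vote shown on each question is uniform given the past, as in a real run. Later votes also have the correct conditional law, because (1) is unchanged when $U$ and $s$ both change sign. So the transcript shown has the law of a real transcript, and its beliefs equal the true ones up to sign. □

## Offline Allocation

### Simulating a Router by Majority Votes

A *jury* is an odd number of copies of a single worker. Its *verdict* is its majority vote.

**Theorem 1.** *For every neutral router there is a randomized offline assignment with the following properties.*

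1. *Each question goes to at most one jury.*
2. *For all $q$ and $w$, the expected number of copies of $w$ assigned to $q$ is at most $4x_{qw}$.*
3. *From the verdicts and the assignment's own randomness, one can generate a transcript that has exactly the law of the router's transcript, for every value of $A$.*

*Consequently every router, neutral or not, is matched in both losses on every question by an offline assignment satisfying 1 and 2.*

The router may itself use copies, since they can be listed as separate workers. Algorithm 1 gives the construction. It uses a random priority order on the workers for each question, whose distribution we choose in the proof.

**Algorithm 1** The JURY algorithm

1. Run the router on invented answers and simulated votes. Keep only the pattern $Z$.
2. For each question $q$ asked in $Z$:
   - Draw the priority order for $q$, independently of $Z$. Let $J$ be the highest-priority worker who was asked $q$ in $Z$.
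   - Set $m=\max\{1,\lceil C(V_q)/C_J\rceil\}$, and assign $q$ to $N=2m-1$ copies of $J$.
3. Collect all real votes at once.
4. For each such $q$, let $v$ be the strength of the verdict. Obtain $F_q$ by multiplying the verdict by an independent random sign of mean $\tanh V_q/\tanh v$.
5. Output the transcript with pattern $Z$ and first votes $F_q$.

Step 4 requires $v\ge|V_q|$, which the next lemma provides.

**Lemma 3.** *The majority of $2m-1$ votes of strength $u$ has a strength $v$ with $C(v)\ge mC(u)$.*

*Proof.* Regard $\alpha=\tanh v$ as a function of $\beta=\tanh u$. Differentiating the binomial tail gives $\alpha'(\beta)=a(1-\beta^2)^{m-1}$ for a constant $a>0$. So $\alpha$ is concave on $[0,1]$, with $\alpha(0)=0$ and $\alpha(1)=1$.

Let $g=\alpha^2+(1-\beta^2)^m-1$. Then $g(0)=g(1)=0$ and

$$g'=2(1-\beta^2)^{m-1}(a\alpha-m\beta).$$

The last factor is concave and vanishes at $0$, so once it is negative it stays negative. Thus $g$ is first nondecreasing and then nonincreasing, and $g\ge0$. This says that $\operatorname{sech}^2v\le\operatorname{sech}^{2m}u$. □

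The difficulty is paying for the juries. The router may combine workers of very different strengths and switch among them in response to the votes, while a jury must be rounded up to a whole number of copies of one worker. The next lemma shows that neither effect pushes the cost above four.

**Lemma 4.** *Fix $q$ and prices $c_w\ge0$. Give higher priority to workers with smaller $\mu_w=c_w/C_w$. Then the expected price of the jury for $q$ is at most $4\sum_wc_wx_{qw}$.*

*Proof.* Follow a run of the router. Let $U$ be the current belief about $q$, and let $J$ be the highest-priority worker asked $q$ so far. Put $\Phi=2K-I=2C+I\ge0$. Define a potential by $\Psi=0$ before the first vote on $q$, and afterwards by

$$\Psi=\mu_J\big[\Phi(U)+\Delta_J(U)+C_J-I_J\big].$$

Suppose the router next asks $(q,w)$, moving the belief to $U'$ and the potential to $\Psi'$. Conditionally on the past, Lemma 1(b) gives

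$$\mathbb E\,\Phi(U')=\Phi(U)+2K_w-\Delta_w(U). \tag{2}$$

We claim that $\mathbb E\Psi'\le\Psi+4c_w$.

*Case 1: $J$ does not change.* Then $\mu_J\le\mu_w$. By (2) and Lemma 1(a, c),

$$\mathbb E\Psi'-\Psi\le2\mu_JK_w\le4\mu_wC_w=4c_w.$$

*Case 2: $w$ becomes the new $J$.* Then $\Psi\ge\mu_w\Phi(U)$. Indeed, both sides vanish before the first vote. Afterwards $\mu_J\ge\mu_w$, $\Delta_J\ge0$ and $C_J\ge I_J$. Using (2) and $\mathbb E\Delta_w(U')\le\Delta_w(U)$, we get

$$\mathbb E\Psi'\le\mu_w\big[\Phi(U)+2K_w+C_w-I_w\big]\le\Psi+\mu_w(3C_w+I_w)\le\Psi+4c_w.$$

Votes on other questions do not change $\Psi$. Summing over the run, the final potential has expectation at most $4\sum_wc_wx_{qw}$.

If $q$ was never asked, there is no jury. Otherwise $C(V_q)=C(U)$, so $N\le2C(U)/C_J+1$. Lemma 1(d) then gives

$$\Psi\ge\mu_J\big[2C(U)+C_J\big]\ge c_JN. \qquad\square$$

*Proof of Theorem 1.* Property 1 holds by construction.

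For Property 2, fix $q$. For a priority order $\pi$, let $y(\pi)\in\mathbb R^{\mathcal W}$ list the expected number of copies of each worker assigned to $q$. Suppose the convex hull of these finitely many vectors missed the set $\{y:y_w\le4x_{qw}\text{ for all }w\}$. A strictly separating hyperplane would then give $c\ge0$ with $c\cdot y(\pi)>4\sum_wc_wx_{qw}$ for every $\pi$. This contradicts Lemma 4. So some distribution over orders gives Property 2.

For Property 3, the simulated pattern has the correct law for every $A$, by Lemma 2(a). Step 4 is possible by Lemma 3. Given $Z$ and $A$, it makes the signs $F_qA_q$ independent with means $\tanh V_q$. By Lemma 2(a), this is their law in a real run.

For the last assertion, first apply Lemma 2(b). Processing the verdicts cannot decrease either loss. □

### Respecting the Horizon

Theorem 1 bounds expected labor, and a jury may occasionally be large. We now require a fixed number $R$ of copies of the crowd, with each copy of $w$ answering at most $T_w$ questions.

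The *$R$-fold rehearsal* of a router runs it $R$ times on independently invented answers and responses. The $i$-th copy of each worker receives the questions she was asked in the $i$-th run. Each copy of the crowd therefore obeys every scheduling constraint that the router obeys.

**Theorem 2.** *The 5-fold rehearsal of any router has expected posterior entropy at most the router's on every question. For general responses with all likelihood ratios in $[1/\Lambda,\Lambda]$, the same holds with $R=5+\lceil3\log\Lambda\rceil$.*

*Proof.* Fix $q$. Put $\epsilon=1/(R-1)$ and $B_w=-\log\sum_y\sqrt{P_w^+(y)P_w^-(y)}$. We first show that

$$\sum_yP_w^{a}(y)^{1+\epsilon}P_w^{-a}(y)^{-\epsilon}\le e^{(1+\epsilon)B_w},\qquad a=\pm. \tag{3}$$

For a vote of strength $u$ and $\epsilon=1/4$, we have $B_w=C(u)$, and the left side is $e^{C(3u/2)-C(u)}$. Lemma 1(a) gives $C(3u/2)\le\frac94C(u)$, which proves (3).

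For general responses let $\lambda=\log\Lambda$, so that $\epsilon\le1/(4+3\lambda)$. The function $g(s)=\frac12(1-e^{-s/2})-(e^{\epsilon s}-1)$ is concave, with $g(0)=0$ and $g'(0)\ge0$. Also $g(\lambda)\ge0$, because

$$e^{\epsilon\lambda}-1\le\frac{\epsilon\lambda}{1-\epsilon\lambda}\le\frac{\lambda}{4+2\lambda}\le\frac{1-e^{-\lambda/2}}2.$$

So $g\le0$ on $(-\infty,0]$ and $g\ge0$ on $[0,\lambda]$. Integrating $(1+\epsilon)g(\log z)$ from $1$ gives, for $0<z\le\Lambda$,

$$z^{1+\epsilon}\le1+(1+\epsilon)(z-1)+\tfrac{1+\epsilon}2(\sqrt z-1)^2.$$

Substitute $z=P_w^a/P_w^{-a}$ and average under $P_w^{-a}$. The left side of (3) is then at most $1+(1+\epsilon)(1-e^{-B_w})\le e^{(1+\epsilon)B_w}$.

Now follow a run of the router. Let $U$ be the belief about $q$, and let $S$ be the sum of $B_w$ over the workers asked $q$. By (3), $e^{2\epsilon A_qU-(1+\epsilon)S}$ is a supermartingale given $A$. The posterior mean of $e^{2\epsilon A_qU}$ is

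$$\rho(U)=\frac{\cosh((1+2\epsilon)U)}{\cosh U}\ge(\cosh U)^{2\epsilon},$$

where the inequality is convexity of $C$. At the end of the run, therefore, $\mathbb E[\rho(U)e^{-(1+\epsilon)S}]\le1$. Hölder's inequality with the conjugate exponents $1+\epsilon$ and $R$ gives

$$\mathbb Ee^{-S}\le\big(\mathbb E[\rho e^{-(1+\epsilon)S}]\big)^{1/(1+\epsilon)}\big(\mathbb E\rho^{-1/\epsilon}\big)^{1/R}\le\big(\mathbb E\operatorname{sech}^2U\big)^{1/R}.$$

Let $\widetilde U$ be the belief after the real offline responses. For a fixed set of responders with joint response laws $P^\pm$,

$$\mathbb E\operatorname{sech}\widetilde U=\sum_y\sqrt{P^+(y)P^-(y)}=e^{-\sum B_w}.$$

The rehearsals are independent, so

$$\mathbb E\operatorname{sech}\widetilde U=(\mathbb Ee^{-S})^R\le\mathbb E\operatorname{sech}^2U.$$

The binary entropy in bits lies between $4p(1-p)$ and $2\sqrt{p(1-p)}$ (see Topsøe 2001). At belief $U$ these bounds are $\operatorname{sech}^2U$ and $\operatorname{sech}U$, which completes the proof. □

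### Planning Without a Router

The preceding constructions start from a given router. We can also compete with the optimal router without knowing it.

**Theorem 3.** *Fix either loss, and let $\mathrm{OPT}$ be the least total loss of any router. Given rational accuracies and $\eta>0$, a randomized algorithm finds an offline assignment for five copies of the crowd with expected total loss at most $\mathrm{OPT}+\eta$. Each copy of $w$ receives at most $T_w$ questions. The running time is polynomial in the input size and $\log(1/\eta)$.*

We need a counterpart of Lemma 3 for unequal workers. The optimal guess from fixed votes is the *weighted majority* $\operatorname{sign}\sum_iu_iX_i$, with ties broken by a fair coin.

**Lemma 5.** *The weighted majority has a strength $v$ with $K(v)\ge\frac14\sum_iK(u_i)$.*

*Proof.* Put $\alpha=\tanh v$ and $y=(\sum_iC(u_i))^{1/2}$. Since $K\le2C$, it suffices to show that $2K(v)\ge y^2$.

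Let $\xi=|\sum_i\pm u_i|$ with independent uniform signs, and let $\sigma^2=\mathbb E\xi^2=\sum_iu_i^2\ge2y^2$. Summing the smaller of the two likelihoods over all vote vectors gives

$$1-\alpha=e^{-y^2}\,\mathbb Ee^{-\xi}.$$

Szarek's (1976) sharp Khintchine inequality states that $\mathbb E\xi\ge\sigma/\sqrt2$. The function $\psi(s)=(1-e^{-s})/s=\int_0^1e^{-st}dt$ is convex and decreasing. Jensen's inequality, under the law weighted by $\xi$, gives

$$1-\mathbb Ee^{-\xi}=\mathbb E[\xi\psi(\xi)]\ge\mathbb E\xi\cdot\psi\Big(\frac{\sigma^2}{\mathbb E\xi}\Big)\ge\frac{1-e^{-\sqrt2\sigma}}2\ge\frac{1-e^{-2y}}2.$$

Hence $1-\alpha\le e^{-y^2-y}\cosh y\le e^{-y-y^2/2}$. The function $1-e^{-y-y^2/2}$ is increasing and concave for $y\ge0$, and exceeds $3/4$ at $y=1$. So $\alpha\ge\frac34\min(y,1)$.

If $y\le1$, then $2K(v)\ge2\alpha^2\ge y^2$. If $y\ge1$, then

$$2K(v)=-\log(1-\alpha)+\alpha\log(1+\alpha)+(1-\alpha)\log(1-\alpha)\ge y^2+\tfrac34\log\tfrac74-\tfrac1e\ge y^2. \qquad\square$$

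*Proof of Theorem 3.* We bound every router by a convex program and then round the program's solution.

*A convex lower bound.* Write the loss at belief $u\ge0$ as $\ell(K(u))$. The derivative $\ell'(K(u))$ equals $-1/(\sinh2u+2u)$ for error and $-2u/(\sinh2u+2u)$ for entropy. Both increase with $u$. So $\ell$ is convex and decreases to zero, and

$$\ell(k)=\int_0^\infty\big(t-\min(k,t)\big)\,\ell''(t)\,dt. \tag{4}$$

Fix $q$ and put $G(t)=\sum_wx_{qw}\min(K_w,t)$. By Lemma 1(b) and Jensen's inequality, a vote by $w$ raises $\min(K(U_q),t)$ by at most $\min(K_w,t)$ in expectation. So every router satisfies $\mathbb E\min(K(U_q),t)\le\min(G(t),t)$. By (4), its loss on $q$ is at least

$$L_q(x)=\int_0^\infty(t-G(t))_+\,\ell''(t)\,dt.$$

The router's vector $x$ lies in the polytope $\{0\le x_{qw}\le1,\ \sum_qx_{qw}\le T_w\}$.

The function $L_q$ is convex, and it is $\ell(0)$-Lipschitz in each coordinate. Let $\kappa$ be the largest $t\ge0$ with $G(t)\ge t$, so that $G(\kappa)=\kappa$. Since $G$ is concave, (4) yields the closed form

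$$L_q(x)=\ell(\kappa)-\sum_{w:K_w>\kappa}x_{qw}\big(\ell(\kappa)-\ell(K_w)\big).$$

This can be evaluated by bisection in time polynomial in the number of digits required. The ellipsoid method (Grötschel, Lovász, and Schrijver 1988) therefore finds a feasible $x$ with $\sum_qL_q(x)\le\mathrm{OPT}+\eta$ in the stated time. From now on, $G$ and $\kappa$ refer to this $x$.

*Rounding.* A family of sets is *laminar* if any two of its sets are nested or disjoint. We use the following theorem of Budish et al. (2013). Given a matrix and two laminar families of sets of its entries, one can sample in polynomial time an integer matrix with that mean, in which the sum over every listed set is the floor or ceiling of its original value.

Apply this to $5x$. The first family has one set per worker, containing all her entries. The second contains the single entries and, for each question, the sets $\{w:K_w>s\}$ for $s\ge0$. Worker $w$ receives at most $5T_w$ requests, with at most five per question. List them question by question and deal them cyclically to her five copies. Each copy gets at most $T_w$ questions, all distinct.

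*The loss after rounding.* Fix $q$. Put $n(s)=\sum_{w:K_w>s}x_{qw}$, so that $G(t)=\int_0^tn(s)\,ds$. Let $N(s)$ count the assigned copies with $K_w>s$. It has mean $5n(s)$ and is the floor or ceiling of that number. Let $v$ be the strength of the weighted majority of the assigned copies, with $v=0$ if there are none.

The sum of $K_w$ over the assigned copies is at least

$$\int_0^\kappa N(s)\,ds\ge\int_0^\kappa(5n(s)-1)\,ds=4\kappa.$$

By Lemma 5, $K(v)\ge\kappa$ always.

For $s>\kappa$ we have $s\,n(s)\le G(s)<s$, so $n(s)<1$. The weighted majority is at least as strong as any single vote. Hence

$$P(K(v)>s)\ge P(N(s)\ge1)=\min(1,5n(s))\ge n(s).$$

Integrating over $s$ gives $\mathbb E\min(K(v),t)\ge\min(G(t),t)$ for all $t$. By (4), $\mathbb E\,\ell(K(v))\le L_q(x)$. The loss given all the votes is at most the loss given their weighted majority. □

## Adaptive (Online) Allocation

We now turn to $\text{JUGGLER}_{\text{AD}}$ (Bragg et al. 2014, Algorithm 2). In each round it takes the available workers in some order. Each receives the question of largest *score* among those she has not yet been given. The score is the information gain of her vote, conditioned on the votes already observed and averaged over those still pending in the round. Worker $w$ is present in $T_w$ rounds, which are fixed in advance but unknown to the algorithm.

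Information gain is not adaptive submodular, because a dissenting vote can raise the value of the next one. Neutrality takes the place of that property.

**Theorem 4.** *For every availability schedule and every order of workers, $\text{JUGGLER}_{\text{AD}}$ obtains at least half the expected information gain of any router. With $R$ copies of the crowd it obtains a fraction $R/(R+1)$, and this is tight for every $R\ge1$. For general responses it obtains at least $R/(R+2)$.*

*Proof.* Let $Y$ be the transcript of the competing router, and let $x^\pm_{qw}$ be the probability that it asks $(q,w)$ given $A_q=\pm1$. Then $\max(x^+_{qw},x^-_{qw})\le b\,x_{qw}$ with $b=2$. In the basic model, Lemma 2 lets us assume that the router is neutral and take $b=1$.

Let $Y'$ be the greedy transcript, and let $p_q=P(A_q=1\mid Y')$. In this proof, $\Delta_{qw}(p)$ is the gain of a fresh response at posterior probability $p$. It is nonnegative and concave for general responses too. Put $D_{qw}=\mathbb E\,\Delta_{qw}(p_q)$.

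*Bounding the competitor.* Fix $q$. Extend $\Delta_{qw}$ to pairs of nonnegative weights by $\Delta_{qw}(s,t)=(s+t)\Delta_{qw}(s/(s+t))$. The extension is concave, homogeneous and nonnegative, and therefore superadditive and nondecreasing.

Let $I_p$ denote mutual information when the prior of $A_q$ alone is changed to $p$. Given the past, the router's choices and the votes on other questions are independent of $A_q$. Let $h$ range over histories that end with the decision to ask $(q,w)$. The chain rule gives

$$\begin{aligned}
I_p(A_q;Y)&=\sum_w\sum_h\Delta_{qw}\big(pP(h\mid+),(1-p)P(h\mid-)\big)\\
&\le\sum_w\Delta_{qw}\big(px^+_{qw},(1-p)x^-_{qw}\big)\le b\sum_wx_{qw}\Delta_{qw}(p).
\end{aligned}$$

Couple $Y$ and $Y'$ so that they are independent given $A_q$. Then

$$I(A_q;Y)\le I(A_q;Y')+I(A_q;Y\mid Y'),$$

and the last term is $\mathbb E\,I_{p_q}(A_q;Y)$. Posteriors are products, so summing over $q$ gives

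$$I(A;Y)\le I(A;Y')+b\sum_{q,w}x_{qw}D_{qw}. \tag{5}$$

*Charging to the greedy choices.* Fix one copy of $w$. Let $O$ be a set of $T_w$ questions with the largest values $D_{qw}$. Since $x_{qw}\le1$ and $\sum_qx_{qw}\le T_w$, we have $\sum_qx_{qw}D_{qw}\le\sum_{q\in O}D_{qw}$.

At this copy's $j$-th assignment, mark one element $o_j$ of $O$. Mark the assigned question if it is an unmarked element of $O$, and otherwise mark the first unmarked element. An unmarked question has never been given to this copy. So $o_j$ was eligible, and the chosen score is at least the score of $o_j$.

The element $o_j$ is determined by the history at that moment. By concavity, its score is at least the conditional expectation of $\Delta_{o_jw}(p_{o_j})$ given that history. Every element of $O$ is marked exactly once. The expected sum of this copy's chosen scores is therefore at least $\sum_{q\in O}D_{qw}$.

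By the chain rule, the expected sum of all chosen scores is $I(A;Y')$. Thus $R\sum_{q,w}x_{qw}D_{qw}\le I(A;Y')$, and (5) gives $I(A;Y)\le(1+b/R)\,I(A;Y')$.

*Tightness.* Take $R$ easy questions and one hard question. One expert is present in round 1 only, and $R$ novices in round 2 only. Everyone is nearly perfect on the easy questions. On the hard one, the expert is slightly less accurate and the novices are nearly useless. The best router learns almost $R+1$ bits. The greedy algorithm gives the easy questions to the $R$ copies of the expert and learns about $R$ bits. □

## Benefit of Adaptivity

The factor four is needed even for identical workers, identical questions, and a router that works in parallel. The calculation is the classical comparison of sequential and fixed-sample tests.

**Theorem 5.** *For every $r<4$ there are an instance and a parallel router with the following property. Every offline assignment that makes at most $r\sum_wT_w$ requests in expectation, from any number of copies, has larger total error and larger total entropy than the router. For general responses with likelihood ratios in $[1/\Lambda,\Lambda]$, the same holds for every $r<\log\Lambda$.*

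*Proof.* On each request, a worker casts a vote of strength $u$ with probability $\theta$ and otherwise abstains. The basic model is $\theta=1$. Fix a large integer $j$ and put $\tau=j/(\theta\tanh u)$.

Take $m$ workers, $m$ queues of $n$ questions each, and $T=\lceil(\tau+1)n\rceil$ rounds. In round $t$, worker $i$ answers the head of queue $i+t \pmod m$. A question leaves when one answer leads by $j$ votes or after $m$ requests, so no worker sees it twice. The available labor is at most $\tau+2$ per question.

The lead of the correct answer has drift $\theta\tanh u$ and never exceeds $j$. By Wald's identity, a question takes at most $\tau$ requests in expectation. Choose $m$ large and then $n$ large. By the law of large numbers, all but an arbitrarily small expected fraction of the questions reach $|U_q|=ju$. Both average losses are then at most $e^{-2ju(1-o(1))}$ as $j\to\infty$.

Now consider $k$ offline votes on one question. Add a vote if necessary so that there are $2i\le k+1$ of them. The error is at least half the probability of a tie, and

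$$\frac12\binom{2i}{i}4^{-i}\operatorname{sech}^{2i}u\ge\frac{\operatorname{sech}^{k+1}u}{2(k+2)}.$$

Put $B=-\log(1-\theta+\theta\operatorname{sech}u)$. Averaging over abstentions, $N$ requests leave error at least $e^{-BN}\operatorname{sech}u/(2N+4)$. This bound is convex and decreasing in $N$. By Jensen's inequality, a mean of at most $r(\tau+2)$ requests per question leaves average error at least $e^{-rB\tau(1+o(1))}$. The entropy is at least the error.

For large $j$, the offline assignment therefore loses whenever

$$r<\frac{2\theta\,u\tanh u}{B}.$$

For $\theta=1$ the right side is $2K(u)/C(u)$, which tends to $4$ as $u\to0$. For $u=\frac12\log\Lambda$ and $\theta\to0$, it tends to $2u\tanh u/(1-\operatorname{sech}u)\ge\log\Lambda$. □

## Related Work

For a single kind of observation, the limiting ratio four between fixed-sample and sequential tests is classical (Aivazian 1959; Bechhofer 1960). Theorem 5 transfers that calculation to routing. Theorem 1 shows that the limit is also a universal upper bound, over all mixtures of workers and all accuracy levels, and in the strong sense of Blackwell's (1953) comparison of experiments. Naghshvar and Javidi (2013) and Massoulié and Xu (2016) treat heterogeneous tests or experts as the error tends to zero.

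In crowdsourcing, Karger, Oh, and Shah (2014) show that nonadaptive assignment is minimax optimal up to a constant factor for equally difficult tasks and randomly arriving workers. Manino, Tran-Thanh, and Jennings (2016) compare adaptive and uniform allocation for a single population of workers. When skills or difficulties are latent, adaptivity also serves to learn them, and much larger gaps occur (Ho, Jabbari, and Vaughan 2013; Khetan and Oh 2016). Berend and Kontorovich (2014) bound the error of weighted majority by $\exp(-\frac12\sum_iK(u_i))$. Lemma 5 is a version that remains useful when this sum is small.

Guarantees for adaptive greedy algorithms usually require adaptive submodularity (Golovin and Krause 2011). Chen et al. (2015) analyze greedy information gain without it, under a cardinality constraint, with a bound that depends on the noise level. Theorem 4 has no such dependence. Its charging step adapts the matroid argument of Fisher, Nemhauser, and Wolsey (1978).

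Several of our tools have earlier sources. Lemma 2 is an adaptive form of the decomposition of a symmetric channel into binary symmetric channels (Richardson and Urbanke 2008). Following a random path of an adaptive policy is standard in stochastic probing (Gupta, Nagarajan, and Singla 2017; Bradac, Singla, and Zuzic 2019), where it recovers a constant fraction of the value for independent items. The truncated means in Theorem 3 follow Dean, Goemans, and Vondrák (2008), and rounding in sorted order follows Shmoys and Tardos (1993).

## Conclusions and Future Work

For binary questions with uniform priors and known accuracies, real-time control, Bayesian aggregation, and mixed teams are together worth at most a factor of four in labor over well-chosen majority votes. Real-time control alone approaches that factor. Larger savings must come from another source, such as better matching, learning about workers and questions, or the scarcity of particular workers. The simple greedy router is within a factor of two of optimal in information gain.

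Under hard limits on each worker's time, we have shown that five copies of the crowd suffice and three do not. We do not know whether four suffice. The sharp constant for general responses is also open, as are the corresponding bounds for skewed priors and for questions with more than two answers.
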